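\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsfonts,amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Exact Robustness Conditions for Convex State Estimators under Sparse Integrity Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a state from $m$ sensors, $p$ of which report arbitrary values, by minimizing a sum of convex costs. Han, Mo and Xie proved that the estimate stays bounded if any $p$ sensors exert less asymptotic force than the others, and that it does not if some $p$ sensors exert more. We close the remaining gap. For arbitrary costs in their class we give a necessary and sufficient condition for robustness, and we characterize the valid affine error bounds together with their constants. The condition becomes an explicit test for all scalar sensors and for coordinatewise, polyhedral and strictly convex costs: equal forces are harmless exactly when every benign sensor attains its limiting force and some malicious sensor does not. For Euclidean costs an additional rank condition appears. We also determine when a suitable choice among the minimizers is both robust and translation invariant.
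\end{abstract}

\section{Introduction}

Power grids and other industrial plants are operated on state estimates computed from many remote sensors. An intruder who captures a few of these sensors can make them report anything. The operator therefore needs to know whether the effect on the estimate is bounded.

This article treats estimators that minimize a sum of convex costs, one for each sensor. Han, Mo and Xie~\cite{HMX} attach to sensor $i$ the asymptotic slope $C_i(u)$ of its cost in the direction $u$, and interpret it as the largest force the sensor can exert. They prove robustness when any $p$ sensors are strictly weaker than the rest in every direction. They disprove it when some $p$ sensors are strictly stronger in some direction. Their sequel~\cite{HMX2} also excludes infinite slopes. Both papers leave equality undecided, although it already occurs for the measurement matrix $[2,1,1]\T$. We shall see that no condition on the $C_i$ alone can decide it.

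\emph{Related Work}: Without noise, the state can be recovered if and only if the system stays observable after any $2p$ sensors are removed~\cite{Fawzi,Shoukry}. With noise, Bako~\cite{Bako} and Kircher et al.~\cite{Kircher} bound the error of large families of optimization based estimators. These bounds require a strict inequality of null space type and diverge as its margin vanishes.

In statistics the question is that of the breakdown point for a fixed design. It has been studied for $\ell_1$ regression~\cite{Ellis} and for M-estimators with scalar responses and one common loss~\cite{Mizera}. Flores~\cite{Flores} gives sharp bounds for the $\ell_1$ and Huber estimators, and Ke and Avella Medina~\cite{Ke} describe the displacement of convex location estimators through order statistics. When the costs are norms, the necessity of the strict inequality is essentially the classical null space property, and we do not claim that case as new. An equality case for a different question, noiseless uniqueness in nuclear norm minimization, is settled in~\cite{Yi}.

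Our results are the following.
\begin{enumerate}
\item Theorem~\ref{th:exact} is a necessary and sufficient condition for robustness for the whole class of~\cite{HMX}. Theorem~\ref{th:gain} decides whether the distance from the state to the set of minimizers is at most $\alpha+\beta\norm w$, where $w$ is the noise. Its condition involves neither measurements nor attacks.
\item Theorems~\ref{th:suff} and~\ref{th:nec} strictly improve the two theorems of~\cite{HMX} by explicit conditions on single sensors. They coincide for a wide family of costs (Corollary~\ref{cor:main}). Theorem~\ref{th:radial} treats Euclidean costs.
\item Theorem~\ref{th:rule} tells when some choice of minimizer is robust and translation invariant, and computes one with $O(m)$ convex programs.
\end{enumerate}
The force interpretation is taken from~\cite{HMX}, and our tools are those of convex duality~\cite{Rock}. The conditions in the first two theorems are error bounds in the tradition of~\cite{Hoffman,Lewis}, with prescribed constants.

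Section~\ref{sec:setup} fixes the model, Section~\ref{sec:main} contains the results, and Section~\ref{sec:end} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{System Model}
Sensor $i\in\mathcal S=\{1,\dots,m\}$ reports
\[
y_i=z_i+a_i,\qquad z_i=H_ix+w_i\in\R^{m_i},
\]
where $x\in\R^n$ is the state, $w_i$ the noise and $a_i$ the attack. Symbols without a subscript are stacked over all sensors, and $H_\J$, $z_\J$ are stacked over a subset $\J$. The norm $\norm\cdot$ is Euclidean.

Fix $1\le p<m$ and let $\mathbb C$ be the family of $p$-element subsets of $\mathcal S$. For a set $\I\in\mathbb C$ of malicious sensors we always write $\J=\mathcal S\setminus\I$ for the benign ones. The set $\mathcal A$ of $(p,m)$-sparse attacks consists of the vectors $a$ with $a_\J=0$ for some $\I\in\mathbb C$.

\begin{definition}[\cite{HMX}]
A map $g$ from measurements to $\R^n$ is \emph{robust} if $\sup_{a\in\mathcal A}\norm{g(z+a)-g(z)}<\infty$ for every $z$. It is \emph{translation invariant} if $g(y+Hu)=g(y)+u$ for all $y,u$.
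\end{definition}

\subsection{A General Estimator}
Let $f_i:\R^{m_i}\to\R$ be convex and even with $f_i(0)=0$. The estimator returns a point of
\begin{equation}\label{eq:est}
X(y)=\arg\min_x F_y(x),\quad F_y(x)=\sum_{i\in\mathcal S}f_i(H_ix-y_i).
\end{equation}
For $\mathcal K\subseteq\mathcal S$ put
\[
C_i(u)=\lim_{t\to\infty}\frac{f_i(tH_iu)}t\in[0,\infty],\qquad
C_{\mathcal K}=\sum_{i\in\mathcal K}C_i .
\]
We assume $C_{\mathcal S}(u)>0$ for $u\neq0$, since otherwise every $F_y$ is constant along $u$. Then $H$ has full column rank and $X(y)$ is nonempty, compact and convex. Moreover $X(y+Hu)=X(y)+u$.

In the equality case it matters which minimizer is returned. A \emph{rule} is a map $g$ with $g(y)\in X(y)$ for all $y$.

\begin{definition}
The estimator is \emph{robust} if every rule is robust, and \emph{weakly robust} if at least one rule is.
\end{definition}

Consider the rules of largest and of least norm. They show that robustness means that $\bigcup_{a\in\mathcal A}X(z+a)$ is bounded for each $z$, and that weak robustness means that for each $z$ one ball meets all these sets. The two notions agree when minimizers are unique.

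The sufficient condition of~\cite{HMX} is
\begin{equation}\label{eq:strict}
C_\I(u)<C_\J(u)<\infty,\quad\forall\,\I\in\mathbb C,\ u\ne0,
\end{equation}
and the necessary condition of~\cite{HMX,HMX2} is
\begin{equation}\label{eq:weak}
C_\I(u)\le C_\J(u)<\infty,\quad\forall\,\I\in\mathbb C,\ u\in\R^n.
\end{equation}
Under \eqref{eq:weak} each $C_i$ is a seminorm and each $C_\J$ is a norm. A \emph{tie} is a pair $(\I,u)$ with $u\neq0$ and $C_\I(u)=C_\J(u)$.

\section{Robust Analysis for a General Estimator}\label{sec:main}

For $\I\in\mathbb C$ and data $z$, the cost of the benign sensors is
\[
G(x)=\sum_{j\in\J}f_j(H_jx-z_j).
\]
The forces that a group $\mathcal K$ can actually exert form the set
\[
A_{\mathcal K}=\Big\{\sum_{i\in\mathcal K}H_i\T s_i:\ s_i\in\partial f_i(r_i),\ r_i\in\R^{m_i}\Big\}.
\]
It is symmetric, and we denote its closure by $Z_{\mathcal K}$. We use freely that subdifferentials of finite convex functions obey the sum and linear chain rules, and that $\partial G(D)=\bigcup_{x\in D}\partial G(x)$ is compact for compact $D$ \cite[Thms.~23.8, 23.9, 24.7]{Rock}. The first lemma is proved in the appendix.

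\begin{lemma}\label{lem:force}
\begin{enumerate}[(i)]
\item $Z_{\mathcal K}$ is convex, its support function is $C_{\mathcal K}$, and $\lambda Z_{\mathcal K}\subseteq A_{\mathcal K}$ for $0\le\lambda<1$.
\item $f_i(r+H_iu)-f_i(r)\le C_i(u)$ for all $r,u$. Under \eqref{eq:weak}, $G(x)/C_\J(x)\to1$ as $\norm x\to\infty$.
\item Let $q(t)=f_i(r+tH_iu)$. If some $s\in\partial f_i(r)$ has $s\T H_iu=C_i(u)$, then $q$ is affine on $[0,\infty)$ with slope $C_i(u)$. If $q$ is affine on $[0,\infty)$, then $s\T H_iu=C_i(u)$ for all $t>0$ and $s\in\partial f_i(r+tH_iu)$.
\item Under \eqref{eq:weak}, at a tie $(\I,u)$ we have $C_i(u)>0$ for all $i\in\I$ and for at least $p$ indices $i\in\J$.
\end{enumerate}
\end{lemma}

The next lemma eliminates the attack from the problem.

\begin{lemma}\label{lem:reach}
Fix $\I$ and $z$, and let $Y=\{y:y_\J=z_\J\}$. A point $x$ lies in $X(y)$ for some $y\in Y$ if and only if $\partial G(x)\cap A_\I\ne\emptyset$. For a nonempty compact convex set $D$, the following are equivalent:
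\begin{enumerate}[(a)]
\item $X(y)$ meets $D$ for every $y\in Y$;
\item $Z_\I\subseteq\partial G(D)$;
\item for every $x$ there is $v\in D$ with $C_\I(x-v)\le G(x)-G(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $F_y=G+B$. The residues of the malicious sensors at $x$ are arbitrary, so the union of $\partial B(x)$ over $y\in Y$ is $A_\I=-A_\I$. This gives the first claim.

(a)$\Rightarrow$(b). Let $b\in A_\I$ and $x\in\R^n$. Choose $y\in Y$ with $-b\in\partial B(x)$, and then $v\in X(y)\cap D$. We get
\[
G(v)-G(x)\le B(x)-B(v)\le b\T(v-x).
\]
As $x$ is arbitrary, the minimum of $G(v)-b\T v$ over $D$ is a global minimum. Hence $A_\I\subseteq\partial G(D)$, and the latter set is closed.

(b)$\Rightarrow$(c). The set $Z_\I$ is now compact. The minimax theorem for a continuous convex--concave function on compact convex sets gives
\begin{multline*}
\min_{v\in D}\,[G(v)+C_\I(x-v)]\\
=\max_{b\in Z_\I}\min_{v\in D}\,[G(v)+b\T(x-v)]\le G(x).
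\end{multline*}
For the last step take $v\in D$ with $b\in\partial G(v)$.

(c)$\Rightarrow$(a). Apply (c) to $x\in X(y)$. By Lemma~\ref{lem:force}(ii), $B(v)-B(x)\le C_\I(x-v)\le G(x)-G(v)$, so $v\in X(y)$.
\end{proof}

We can now characterize robustness for arbitrary costs. Write $L_c=\{x:G(x)\le c\}$.

\begin{theorem}[Exact condition]\label{th:exact}
\begin{enumerate}[(i)]
\item The estimator is weakly robust if and only if \eqref{eq:weak} holds and, for every $\I$ and $z$, some $c\ge\min G$ satisfies
\begin{equation}\label{eq:level}
L_{c+1}\subseteq L_c+\{u:C_\I(u)\le1\}.
\end{equation}
\item It is robust if and only if \eqref{eq:weak} holds and, for every $\I$ and $z$, some $c>\min G$ satisfies
\begin{equation}\label{eq:level2}
\partial G(x)\cap A_\I=\emptyset\quad\text{whenever }G(x)=c.
\end{equation}
\end{enumerate}
Under any attack on $\I$, some minimizer lies in $L_{c+1}$ in case (i), and all minimizers lie in $L_c$ in case (ii).
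\end{theorem}
\begin{proof}
(i) Assume weak robustness. For each $\I$ and $z$, Lemma~\ref{lem:reach}(a) holds for some ball $D$. So $Z_\I$ is compact and lies in $\partial G(D)\subseteq A_\J$. Every sensor belongs to some $\I$, and \eqref{eq:weak} follows by taking support functions.

Choose $c$ with $D\subseteq L_c$. Given $x\in L_{c+1}\setminus L_c$, take $v$ from Lemma~\ref{lem:reach}(c), and $\tau\in(0,1]$ such that $v'=x+\tau(v-x)$ has $G(v')=c$. By convexity,
\[
C_\I(x-v')\le\tau\,[G(x)-G(v)]\le G(x)-G(v')\le1 .
\]
This proves \eqref{eq:level}.

Conversely, assume \eqref{eq:weak} and \eqref{eq:level}. The set $D=L_{c+1}$ is compact. Let $b\in Z_\I$ and let $x$ minimize $G(x)-b\T x$ over $D$. If $G(x)=c+1$, take $v\in L_c$ with $C_\I(x-v)\le1$. Then
\[
G(v)-b\T v\le c+1-b\T x=G(x)-b\T x .
\]
So in all cases the minimum is attained in the interior of $D$, and is therefore global. Thus Lemma~\ref{lem:reach}(b) holds. Since $\mathbb C$ is finite, the estimator is weakly robust.

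(ii) If the estimator is robust, \eqref{eq:weak} holds by (i). By Lemma~\ref{lem:reach}, the points where $\partial G$ meets $A_\I$ form a bounded set, so \eqref{eq:level2} holds for large $c$.

Conversely, suppose $b\in\partial G(x)\cap A_\I$ and $G(x)>c$. Then $b\neq0$. Let $v$ maximize $b\T v$ over the compact set $L_c$. Since $c>\min G$, a Lagrange multiplier exists, so $G(v)=c$ and $\lambda b\in\partial G(v)$ for some $\lambda>0$. Hence
\[
\lambda b\T(x-v)\le G(x)-c\le b\T(x-v).
\]
The middle term is positive, so $\lambda\le1$. Then $\lambda b\in A_\I$ by Lemma~\ref{lem:force}(i), contrary to \eqref{eq:level2}. By Lemma~\ref{lem:reach}, all minimizers lie in $L_c$.
\end{proof}

\begin{remark}
Assume \eqref{eq:weak}, and let $\kappa(c)$ be the least number with $L_{c+1}\subseteq L_c+\{C_\I\le\kappa(c)\}$. By the minimax theorem, $\kappa(c)=\max_{b\in Z_\I}[\sigma_b(c+1)-\sigma_b(c)]$, where $\sigma_b(c)=\max_{x\in L_c}b\T x$ is concave in $c$. With Lemma~\ref{lem:force}(ii) this shows that $\kappa(c)$ decreases to $\max_{u\ne0}C_\I(u)/C_\J(u)$. The theorems of~\cite{HMX} compare this limit with $1$. Weak robustness depends on whether $\kappa(c)\le1$ at a finite level.
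\end{remark}

For error bounds that are affine in the noise, the data $z$ can be eliminated too. Let $\phi(s)=\sum_{j\in\J}f_j^*(s_j)$, where $^*$ denotes the convex conjugate.

\begin{theorem}[Exact error bound]\label{th:gain}
Let $\alpha,\beta\ge0$. The bound
\begin{equation}\label{eq:gain}
\operatorname{dist}\big(x,X(Hx+w+a)\big)\le\alpha+\beta\norm w
\end{equation}
holds for all $x$, $w$ and $a\in\mathcal A$ if and only if the following is true. For all $\I\in\mathbb C$, $b\in Z_\I$ and $s'$ with $\phi(s')<\infty$, there is $s$ such that
\begin{equation}\label{eq:rebalance}
H_\J\T s=b,\quad\norm{s-s'}\le\beta\delta,\quad\phi(s)\le\phi(s')+\alpha\delta,
\end{equation}
where $\delta=\norm{b-H_\J\T s'}$.
\end{theorem}
\begin{proof}
Fix $\I$. We may take $x=0$ and absorb $w_\I$ in the attack. Write $\zeta=w_\J$, and let $D$ be the ball of radius $\rho=\alpha+\beta\norm\zeta$ about $0$. By Lemma~\ref{lem:reach}, \eqref{eq:gain} says that $G^*(b)\le\max_{v\in D}[b\T v-G(v)]$ for all $b\in Z_\I$ and all $\zeta$. The conjugacy rules \cite[Thms.~16.3, 16.4]{Rock} give
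\begin{align*}
\max_{v\in D}\,[b\T v-G(v)]&=\inf_{b'}\,[G^*(b')+\rho\norm{b-b'}],\\
G^*(b')&=\inf\{\phi(s)+\zeta\T s:H_\J\T s=b'\}.
\end{align*}
Given $b$ and $s'$, let $\psi(d)=\phi(s'+d)$ if $H_\J\T(s'+d)=b$, and $\psi(d)=\infty$ otherwise. Then \eqref{eq:gain} is equivalent to
\begin{equation}\label{eq:dual}
\inf_d\,[\psi(d)+\zeta\T d]-\beta\delta\norm\zeta\le\phi(s')+\alpha\delta
\end{equation}
for all $\I,b,s',\zeta$. This follows from \eqref{eq:rebalance} with $d=s-s'$.

Conversely, \eqref{eq:dual} implies that the closed convex function $\psi$ is proper. The supremum over $\zeta$ of its left side is $(\psi^*+\beta\delta\norm\cdot)^*(0)$. The norm is finite, so by \cite[Thm.~16.4]{Rock} this equals $\min\{\psi(d):\norm d\le\beta\delta\}$, and the minimum is attained. A minimizer gives \eqref{eq:rebalance}.
\end{proof}

When minimizers are unique, the left side of \eqref{eq:gain} is the estimation error itself. We turn next to conditions that can be checked one sensor at a time.

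\begin{definition}[Saturation]
Sensor $i$ \emph{saturates along} $u$ if $t\mapsto f_i(r+tH_iu)$ is affine on $[0,\infty)$ for some $r$. It \emph{saturates uniformly along} $u$ if there is $T$ such that, for every $r$, this function is affine on $[T(1+\norm r),\infty)$.
\end{definition}

By Lemma~\ref{lem:force}(iii), saturation means that the limiting force $C_i(u)$ is attained at a finite residue. Scalar sensors with the absolute value or Huber cost saturate uniformly. With a strictly convex cost, a sensor saturates along $u$ only if $H_iu=0$. We use three conditions, each required at \emph{every} tie $(\I,u)$:
\begin{itemize}
\item[] \textbf{(T1)} every sensor in $\J$ saturates along $u$;
\item[] \textbf{(T1$^+$)} every sensor in $\J$ saturates uniformly along $u$;
\item[] \textbf{(T2)} some sensor in $\I$ does not saturate along $u$.
\end{itemize}

An \emph{escape sequence} for $\I$ consists of points $x^k$, data $z^k$ and subgradients $s_j^k\in\partial f_j(H_jx^k-z_j^k)$, $j\in\J$, such that, with $t_k=\norm{x^k}$,
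\[
\frac{t_k}{1+\norm{z^k}}\to\infty,\quad\frac{x^k}{t_k}\to u,\quad
b^k=\sum_{j\in\J}H_j\T s_j^k\in A_\I .
\]
Unless all $f_i$ are Lipschitz, we also require that $z^k$ does not depend on $k$.

\begin{lemma}\label{lem:escape}
Assume \eqref{eq:weak}.
\begin{enumerate}[(i)]
\item For every escape sequence, $(\I,u)$ is a tie.
\item Suppose that every escape sequence admits, for all large $k$, a vector $u^k\ne0$ with
\begin{equation}\label{eq:full}
(b^k)\T u^k=C_\J(u^k).
\end{equation}
Then the estimator is weakly robust, and it is robust if (T2) holds. If the $f_i$ are Lipschitz, there is $\Gamma$ such that for all $x,w$ and $a\in\mathcal A$,
\begin{equation}\label{eq:affine}
\norm{\hat x-x}\le\Gamma(1+\norm w)
\end{equation}
for some $\hat x\in X(Hx+w+a)$. Under (T2) this holds for every such $\hat x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $G_k$ be the benign cost for $z^k$. Then
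\[
C_\I(x^k)\ge(b^k)\T x^k\ge G_k(x^k)-G_k(0).
\]
In the Lipschitz case, replacing $z^k$ by $0$ changes the right side by $o(t_k)$. So in both cases Lemma~\ref{lem:force}(ii) gives $C_\I(u)\ge C_\J(u)$ after division by $t_k$.

(ii) By \eqref{eq:weak} and \eqref{eq:full}, $(b^k)\T u^k=C_\I(u^k)=C_\J(u^k)>0$. Thus $(\I,u^k)$ is a tie. Since $b^k\in A_\I$, every sensor in $\I$ saturates along $u^k$. Under (T2) there is therefore no escape sequence, and Lemma~\ref{lem:reach} gives robustness.

In general, let $Z'=\bigcup_{0\le\lambda<1}\lambda Z_\I\subseteq A_\I$. The same equalities show that $b^k\notin Z'$ for large $k$. So for each $z$, the points where $\partial G$ meets $Z'$ lie in a ball $D$. For $b\in Z'$, the function $G(x)-b\T x$ is coercive by \eqref{eq:weak} and Lemma~\ref{lem:force}(ii), so it has a minimizer. Hence $Z'\subseteq\partial G(D)$, and taking closures gives Lemma~\ref{lem:reach}(b).

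In the Lipschitz case $z^k$ may vary. Both arguments then give a ball of radius $\Gamma(1+\norm z)$ about $0$, with $\Gamma$ independent of $z$. Translation by $x$ gives \eqref{eq:affine}.
\end{proof}

\begin{theorem}[Sufficient condition]\label{th:suff}
If \eqref{eq:weak} and (T1$^+$) hold, the estimator is weakly robust. If (T2) also holds, it is robust. For Lipschitz costs, \eqref{eq:affine} holds for some minimizer in the first case and for all minimizers in the second.
\end{theorem}
\begin{proof}
Take an escape sequence. Its limit $(\I,u)$ is a tie, and $H_jx^k-z_j^k=r_j^k+t_kH_ju$ with $r_j^k=o(t_k)$. For any fixed $T$ we eventually have $t_k>T(1+\norm{r_j^k})$. By (T1$^+$) and Lemma~\ref{lem:force}(iii), $(s_j^k)\T H_ju=C_j(u)$ for all $j\in\J$ and large $k$. So \eqref{eq:full} holds with $u^k=u$.
\end{proof}

Under \eqref{eq:strict} there are no ties, and we recover \cite[Thm.~1]{HMX}.

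\begin{theorem}[Necessary condition]\label{th:nec}
A weakly robust estimator satisfies \eqref{eq:weak} and (T1). A robust estimator also satisfies (T2).
\end{theorem}
\begin{proof}
Theorem~\ref{th:exact} gives \eqref{eq:weak}. Let $(\I,u)$ be a tie and choose $b\in Z_\I$ with $b\T u=C_\I(u)$. For any $z$, Lemma~\ref{lem:reach}(b) provides $x\in D$ and $s_j\in\partial f_j(H_jx-z_j)$ with $b=\sum_{j\in\J}H_j\T s_j$. Each $s_j\T H_ju$ is at most $C_j(u)$, and their sum is $C_\J(u)$. Therefore
\begin{equation}\label{eq:pinned}
s_j\T H_ju=C_j(u),\quad\forall j\in\J,
\end{equation}
and Lemma~\ref{lem:force}(iii) gives (T1).

It also gives $G(x+tu)=G(x)+tb\T u$, and hence $b\in\partial G(x+tu)$, for all $t\ge0$. If every sensor in $\I$ saturates along $u$, we may choose $b$ in $A_\I$. By Lemma~\ref{lem:reach}, each $x+tu$ is then a minimizer under some attack, so the estimator is not robust.
\end{proof}

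\begin{corollary}\label{cor:main}
\begin{enumerate}[(i)]
\item Let each $f_i(r)$ be a finite sum of terms $\varphi(Mr)$, where $M$ is a matrix and $\varphi$ is a convex function that is univariate, polyhedral or strictly convex. The estimator is weakly robust if and only if \eqref{eq:weak} and (T1) hold. It is robust if and only if \eqref{eq:weak}, (T1) and (T2) hold.
\item Suppose that each sensor saturates along every $u$ with $C_i(u)<\infty$, or that all $f_i$ are strictly convex. Then the estimator is robust if and only if \eqref{eq:strict} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) It suffices to show that saturation implies uniform saturation. A sum of convex functions is affine on a half-line exactly when each term is, so consider one term. Put $d=MH_iu$. The case $d=0$ is trivial, so let $d\neq0$. A strictly convex term is then affine on no half-line in the direction $d$. A univariate term that is affine on one such half-line is affine beyond a fixed threshold, which $Mr+td$ passes at some $t=O(1+\norm r)$. For $\varphi(\xi)=\max_l(\gamma_l\T\xi+\eta_l)$ and a suitable $T$, only the pieces with the largest $\gamma_l\T d$ are active once $t\ge T(1+\norm r)$.

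(ii) Any tie violates (T2) in the first case and (T1) in the second. Now apply Theorems~\ref{th:suff} and~\ref{th:nec}.
\end{proof}

Part (i) covers every system with scalar sensors. There the test is finite, since it reduces to linear feasibility problems for each $\I$ and each sign pattern of $Hu$. Part (ii) covers the four estimators listed in~\cite{HMX}: least squares, sums of $\ell_1$ or $\ell_2$ norms, and the $\ell_1$ relaxation, whose cost is a coordinatewise Huber function.

\begin{example}\label{ex:scalar}
Let $n=p=1$ and $H=[2,1,1]\T$. Let each cost be either $|r|$ or $h(r)=\sqrt{1+r^2}-1$. All eight choices have the same $C_i$, and the ties have $\I=\{1\}$. The choice $(h,|\cdot|,|\cdot|)$ is robust although \eqref{eq:strict} fails. The choice $(|\cdot|,|\cdot|,|\cdot|)$ is weakly robust but not robust. The other six are not even weakly robust, although \eqref{eq:weak} holds.
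\end{example}

\begin{remark}
Theorem~\ref{th:suff} has a converse for all Lipschitz costs. Its hypotheses persist when the state and the minimization are restricted to a subspace. Conversely, suppose that on each subspace \eqref{eq:affine} holds for some minimizer, with $\Gamma$ depending on the subspace. At a tie, apply \eqref{eq:pinned} to the system on the line $\R u$, with $z_j=-r$ and the other data zero. It gives a point $x\in\R u$ with $\norm x\le\Gamma(1+\norm r)$ beyond which the cost of sensor $j$ is affine. Hence \eqref{eq:weak} and (T1$^+$) are equivalent to the affine bound on every subspace.
\end{remark}

Euclidean costs can saturate without doing so uniformly. Let $f_i(r)=\rho_i(\norm r)$, where $\rho_i$ is even and convex with $\rho_i(t)/t\to c_i\in(0,\infty)$ as $t\to\infty$. Then $f_i$ is Lipschitz and $C_i(u)=c_i\norm{H_iu}$. Also, $s\in\partial f_i(r)$ if and only if $\norm s\in\partial\rho_i(\norm r)$ and $s\T r=\norm s\norm r$. So a sensor with $H_iu\ne0$ saturates along $u$ exactly when $\rho_i$ is eventually affine.

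At a tie $(\I,u)$, let $\J_1=\{j\in\J:H_ju\neq0\}$ and $\J_0=\J\setminus\J_1$. Let $P_j$ be the orthogonal projection onto $(H_ju)^\perp$, and put
\begin{gather*}
V=\{v:H_jv=0,\ \forall j\in\J_0\},\qquad E=\prod_{j\in\J_1}(H_ju)^\perp,\\
R:\R^n\to E,\qquad Rv=(P_jH_jv)_{j\in\J_1}.
\end{gather*}
Call the tie \emph{simple} if $C_\I(u+v)=C_\J(u)+C_\J(v)$ implies $v\in\R u$. Under \eqref{eq:weak}, this equation forces equality in the triangle inequality for every sensor, and makes every nonzero positive combination of $u$ and $v$ a tie. So all ties are simple if one $H_i$ is injective, or if the ties lie on finitely many lines.

\begin{theorem}[Euclidean costs]\label{th:radial}
Let the costs be as above.
\begin{enumerate}[(i)]
\item If \eqref{eq:weak} and (T1) hold and $R(V)=E$ at every tie, then the conclusions of Theorem~\ref{th:suff} hold.
\item If the estimator is weakly robust, then $\sum_{j\in\J_1}(m_j-1)<n$ at every tie, and $R(V)=E$ at every simple tie.
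\end{enumerate}
Thus, when all ties are simple, the hypotheses of (i) characterize weak robustness, and together with (T2) they characterize robustness.
\end{theorem}
\begin{proof}
(i) Take an escape sequence. For $j\in\J_1$ let $d_j^k=(H_jx^k-z_j^k)/t_k$, which tends to $H_ju$. By (T1), $s_j^k=c_jd_j^k/\norm{d_j^k}$ for large $k$. On $V\times\R^{\J_1}$ consider the linear maps
\[
M_k(v,\tau)=(H_jv-\tau_jd_j^k)_{j\in\J_1}.
\]
Their limit is surjective because $R(V)=E$, and it annihilates $(u,\mathbf 1)$. The projection $I-M\T(MM\T)^{-1}M$ onto the kernel of $M$ is continuous at a surjective $M$. So there are $(u^k,\tau^k)\in\ker M_k$ tending to $(u,\mathbf 1)$. For large $k$, $H_ju^k$ is a positive multiple of $d_j^k$ for $j\in\J_1$ and is zero for $j\in\J_0$. This gives \eqref{eq:full}, and Lemma~\ref{lem:escape} applies.

(ii) Choose $b$ as in the proof of Theorem~\ref{th:nec}, and put
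\[
b_0=b-\sum_{j\in\J_1}\frac{c_jH_j\T H_ju}{\norm{H_ju}},\qquad
G_0(x)=\sum_{j\in\J_0}f_j(H_jx).
\]
Let $N=\{x:b_0\in\partial G_0(x)\}$. Take $z_j=0$ on $\J_0$ and $z_j$ arbitrary on $\J_1$. For $j\in\J_1$, \eqref{eq:pinned} forces $s_j=c_jH_ju/\norm{H_ju}$, and hence $P_j(H_jx-z_j)=0$. So $x\in N$ and $Rx=(P_jz_j)_j$. Therefore $R(N)=E$. Since $Ru=0$, the dimension bound follows.

The set $N$ consists of the minimizers of $G_0(x)-b_0\T x$. It is closed and convex, with recession cone
\[
Q=\{v:C_{\J_0}(v)=b_0\T v\}.
\]
Here we use $|b_0\T v|\le C_{\J_0}(v)$, which also shows $\R u\subseteq V\subseteq Q$.

Let the tie be simple and let $v\in Q\cap\ker R$. For large $\tau$, the vector $v'=v+\tau u$ lies in $Q$, and $H_jv'$ is a positive multiple of $H_ju$ for all $j\in\J_1$. Hence $b\T v'=C_\J(v')$, and
\[
C_\I(u+v')\ge b\T(u+v')=C_\J(u)+C_\J(v').
\]
The reverse inequality holds by \eqref{eq:weak}, so $v\in\R u$. Thus $Q\cap\ker R=\R u$.

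If the recession cone of a closed convex set meets the kernel of a linear map in a subspace, then the image of that cone is the recession cone of the image of the set \cite[Thm.~9.1]{Rock}. So $R(Q)=E$. Given $v\in Q$, choose $v''\in Q$ with $Rv''=-Rv$. Then $v+v''\in\R u$, so $-v\in Q$. This forces $C_{\J_0}(v)=0$. Hence $Q=V$ and $R(V)=E$.
\end{proof}

By Lemma~\ref{lem:force}(iv), $|\J_1|\ge p$. So for Euclidean costs with all $m_i\ge2$ and $p\ge n$, even weak robustness is equivalent to \eqref{eq:strict}. At a tie that is not simple, robustness can depend on curvature. This is shown by the next example, which is verified in the appendix.

\begin{example}\label{ex:curv}
Let $n=3$, $m=5$, $p=1$, $0<\theta\le\sqrt2$, and
\begin{gather*}
H_1x=(2x_1+2x_3,\ \theta x_2),\qquad H_2x=(x_1,x_2),\\
H_3x=x_3+x_2,\qquad H_4x=x_3-x_2,\qquad H_5x=x_1 .
\end{gather*}
Let $f_1=h(\norm\cdot)$, with $h$ as in Example~\ref{ex:scalar}, and $f_i=\norm\cdot$ otherwise. For all $\theta$ the ties are the same, and \eqref{eq:weak}, (T1) and (T2) hold. The condition $R(V)=E$ fails only on the line $\R e_1$. Yet the estimator is robust if and only if $\theta<\sqrt2$.
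\end{example}

When the estimator is weakly robust, the minimizer of least norm is a robust rule, but it need not be translation invariant. Our last result says when both properties can be had. Its observability condition is that of~\cite{Fawzi,Shoukry}, and the idea of comparing estimates from subsets of sensors appears in~\cite{Chong}.

\begin{theorem}[Invariant rules]\label{th:rule}
A robust and translation invariant rule exists if and only if the estimator is weakly robust and every $u\ne0$ has $H_iu\ne0$ for at least $2p+1$ sensors. Such a rule can then be computed with $O(m)$ convex programs.
\end{theorem}
\begin{proof}
Weak robustness is necessary by definition. If $u\ne0$ and at most $2p$ of the $H_iu$ are nonzero, then $Hu=a-a'$ with $a,a'\in\mathcal A$. An invariant rule has $g(ta)=g(ta')+tu$, so it is not robust at $z=0$.

For the converse, note that \eqref{eq:weak} holds, so every $C_{\mathcal S\setminus\{k\}}$ is a norm. Define $g(y)$ in three steps.
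\begin{enumerate}
\item For each $k\in\mathcal S$, delete the $k$th term of $F_y$. Among the minimizers of the remaining sum, let $x^{(k)}$ be the one with least $\norm{y-Hx}$.
\item Score each $x^{(k)}$ by the $(m-p)$th smallest of the numbers $\norm{y_i-H_ix^{(k)}}$. Let $\tilde x$ be the first candidate with the least score.
\item Let $g(y)$ be the projection of $\tilde x$ onto $X(y)$.
\end{enumerate}
Each step commutes with translations. Fix $z$ and $\I$, and let the attack on $\I$ vary. Take $k\in\I$. By \eqref{eq:weak}, Lemma~\ref{lem:force}(iv) and compactness of the unit sphere, $C_{\I\setminus\{k\}}\le\gamma C_\J$ for some $\gamma<1$. Comparing $x^{(k)}$ with $0$ gives
\[
G(x^{(k)})-G(0)\le\gamma C_\J(x^{(k)}).
\]
By Lemma~\ref{lem:force}(ii), $x^{(k)}$ is bounded. Its $m-p$ benign residues are then bounded, and so is its score.

Hence $\tilde x$ has $m-p$ bounded residues, of which at least $m-2p$ are benign. Any $m-2p$ of the $H_i$ stack to an injective matrix, so $\tilde x$ is bounded. Finally, $X(y)$ meets a fixed ball, so $g(y)$ is bounded.
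\end{proof}

In particular, for the $\ell_1$ and coordinatewise Huber estimators, \eqref{eq:weak} and this observability condition are exactly what a robust invariant rule requires.

\section{Concluding Remarks}\label{sec:end}
We have characterized the robustness of convex optimization based estimators under sparse attacks, including the equality case left open in~\cite{HMX}. In that case the answer depends on whether limiting forces are attained, and sometimes on the choice of minimizer. Theorems~\ref{th:exact} and~\ref{th:gain} apply to every cost in the class, but we do not claim that their conditions can be checked efficiently. The explicit tests are exact for the families in Corollary~\ref{cor:main} and, when ties are simple, for Euclidean costs. Example~\ref{ex:curv} shows that the latter restriction cannot be dropped from the rank test. Recursive estimators for dynamical systems remain to be studied.

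\section{Appendix}
\subsection*{Proof of Lemma~\ref{lem:force}:}
For a finite convex function $f$, the limit $f^\infty(d)=\lim_{t\to\infty}[f(r+td)-f(r)]/t$ does not depend on $r$. It equals $\sup_r[f(r+d)-f(r)]$, and it is the support function of $\operatorname{dom}f^*$ \cite[Thms.~8.5, 13.3]{Rock}. The range of $\partial f$ lies between $\operatorname{dom}f^*$ and its relative interior \cite[Thm.~23.4, Cor.~23.5.1]{Rock}.
\begin{enumerate}[(i)]
\item Apply these facts to $f(r)=\sum_{i\in\mathcal K}f_i(r_i)$. Then $Z_{\mathcal K}$ is the closure of the convex set $H_{\mathcal K}\T\operatorname{dom}f^*$, whose support function is $C_{\mathcal K}$. Linear maps commute with relative interiors \cite[Thm.~6.6]{Rock}, so $A_{\mathcal K}$ contains the relative interior of $Z_{\mathcal K}$. By symmetry that set contains $0$, and hence $\lambda Z_{\mathcal K}$ for $0\le\lambda<1$.
\item The inequality follows from $C_i(u)=f_i^\infty(H_iu)$. If $t_k=\norm{x^k}\to\infty$ and $x^k/t_k\to u$, it gives
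\[
|G(x^k)-G(t_ku)|\le C_\J(x^k-t_ku)=o(t_k).
\]
Also $G(t_ku)/t_k\to C_\J(u)>0$. Compactness of the unit sphere completes the argument.
\item For the first claim, $tC_i(u)=ts\T H_iu\le q(t)-q(0)\le tC_i(u)$ for $t\ge0$. For the second, the slope of $q$ must be $C_i(u)$, and $s\T H_iu\in\partial q(t)$.
\item Exchange $i\in\I$ with $j\in\J$ and apply \eqref{eq:weak}. This gives $C_i(u)\ge C_j(u)$. So each $C_i(u)$ with $i\in\I$ is at least $\mu=\max_{j\in\J}C_j(u)>0$. Then $C_\J(u)=C_\I(u)\ge p\mu$, so at least $p$ terms of $C_\J(u)$ are positive.
\end{enumerate}

\subsection*{Verification of Example~\ref{ex:curv}:}
Put $\mu=\max(|u_2|,|u_3|)$ and $q=\sqrt{u_1^2+u_2^2}-|u_1|$. Then $0\le q\le\mu$ and $u_2^2=q^2+2q|u_1|$. For $\I=\{1\}$,
\begin{align*}
C_\J(u)&=q+2|u_1|+2\mu,\\
C_1(u)^2&\le4(|u_1|+\mu)^2+2u_2^2 .
\end{align*}
Hence $C_\J^2-C_1^2\ge q(4\mu-q)\ge0$, and the ties are given by $u_2=0$, $u_1u_3\ge0$. For the other choices of $\I$ we use
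\begin{gather*}
C_2\le C_5+\tfrac12(C_3+C_4),\qquad C_5\le C_2,\\
\max(C_3,C_4)\le C_2+C_5+\tfrac12C_1 .
\end{gather*}
In each case the unused part of $C_\J$ is positive for $u\neq0$. So \eqref{eq:weak} holds and there are no other ties. Conditions (T1) and (T2) hold because $f_2,\dots,f_5$ are norms and $f_1$ is strictly convex.

At a tie with $u_1=0$ we have $E=\{0\}$. If $u_1\ne0$, then $E$ is a line and $R$ reads off $v_2$. In that case $V=\R^3$ if $u_3\ne0$, and $V=\R e_1$ if $u_3=0$. So $R(V)=E$ fails only on $\R e_1$. By (T2) and the proofs of Theorem~\ref{th:radial}(i) and Lemma~\ref{lem:escape}, any escape sequence has $\I=\{1\}$ and $u=\pm e_1$. By symmetry take $u=e_1$. For large $k$ the benign force is
\[
b=(1+\cos\omega,\ \sin\omega+s_3-s_4,\ s_3+s_4),
\]
with $\omega\to0$ and $s_3,s_4\in[-1,1]$. On the other hand,
\[
A_\I=\{(2\xi,\theta\eta,2\xi):\xi^2+\eta^2<1\}.
\]
Membership requires $s_3+s_4=1+\cos\omega$, and $s_3-s_4$ then ranges over $[-(1-\cos\omega),1-\cos\omega]$. So for small $\omega$, some choice of $s_3,s_4$ gives $b\in A_\I$ if and only if
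\[
|\sin\omega|-(1-\cos\omega)<\theta\sqrt{1-\cos^4(\omega/2)} .
\]
The left side is $|\omega|-\omega^2/2+O(|\omega|^3)$ and the right side is $\theta|\omega|/\sqrt2+O(|\omega|^3)$.

If $\theta<\sqrt2$, the inequality fails for all small $\omega$, including $\omega=0$. So there is no escape sequence, and the estimator is robust.

If $\theta=\sqrt2$, it holds for all small $\omega\neq0$. Take $z_2=(0,-1)$, all other data zero, and $x=te_1$. Then $\tan\omega=1/t$. The residues of sensors $3$ and $4$ vanish, so all $s_3,s_4\in[-1,1]$ are available. By Lemma~\ref{lem:reach}, $te_1$ is a minimizer under some attack for every large $t$, and the estimator is not robust.

\end{document}
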